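# Divergence and convergence theorems for nonexpansive mappings averaged through the duality mapping in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Many algorithms for variational inequalities and fixed point problems replace a convex combination of $x$ and $Tx$ by $J^{-1}(\beta Jx+(1-\beta)JTx)$, where $J$ is the duality mapping. We ask whether the Krasnoselskii–Mann theorem survives this change when $T$ is nonexpansive for the norm and the weights stay away from $0$ and $1$. Among uniformly convex and uniformly smooth spaces with a 1-complemented Euclidean plane, which include all the complex ones, it survives only in Hilbert spaces. For every $p\in(1,\infty)\setminus\{2\}$, it fails for a contraction on some real space $\ell_p^d$ with periodic weights, and on some $\ell_2^d(\ell_p^2)$ with the constant weight $1/2$. On the other hand, in $\ell_p^d$ with weights in $[a,1-a]$, convergence is restored for every nonexpansive self-mapping with a fixed point by using $(1-s)I+sT$, where $s>0$ depends only on $p$, $d$ and $a$.

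**Keywords:** nonexpansive mapping; duality mapping; Mann iteration; subgradient extragradient method; characterization of Hilbert space

**Mathematics Subject Classification:** 47H09, 47J26, 46C15, 65J15

## 1. Introduction

In the 1950s, Mann [1] and Krasnoselskii [2] proposed to approximate fixed points by the averaging process $x_{n+1}=\beta_nx_n+(1-\beta_n)Tx_n$. Suppose that $T$ is nonexpansive and has a fixed point, and that the weights stay in a compact subset of $(0,1)$. Then $x_n-Tx_n\to0$ in every Banach space [3]. In uniformly convex and uniformly smooth spaces, $\{x_n\}$ converges weakly to a fixed point [4].

Methods for variational inequalities in Banach spaces work in the dual space, and usually employ the mean

$$M_\beta(x,y)=J^{-1}(\beta Jx+(1-\beta)Jy).\tag{1.1}$$

Its convergence theory was developed for relatively nonexpansive mappings (see [5,6]). With $V(f,u)=\|f\|^2-2\langle f,u\rangle+\|u\|^2$, these satisfy

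$$V(JTx,u)\le V(Jx,u)\quad\text{for every fixed point }u.\tag{1.2}$$

Ma, Yang and Yin [7] combined (1.1) with a Halpern anchor and a subgradient extragradient step, but assumed that $T$ is nonexpansive for the norm. Their proof uses (1.2), which is not among their hypotheses. A missing inequality does not by itself decide whether a method converges. Their algorithm therefore raises a question that we have not found in the literature:

*Does the Krasnoselskii–Mann theorem hold for norm-nonexpansive mappings when the average is taken by (1.1)?*

We obtain the following answers, in which $1<p<\infty$ and $p\neq2$.

- In a uniformly convex and uniformly smooth space with a 1-complemented Euclidean plane, it holds only if the space is Hilbert. Otherwise it fails for an affine contraction and weights taking two values (Theorem 3.1).
- It fails for a contraction on some real $\ell_p^d$ with periodic weights (Theorem 3.2), and on some $\ell_2^d(\ell_p^2)$ with $\beta_n\equiv1/2$ (Theorem 3.3).
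- It holds in $\ell_p^d$, for weights in $[a,1-a]$, once $T$ is replaced by $(1-s)I+sT$ with $0<s\le s_0(p,d,a)$ (Theorem 3.4). The threshold is independent of the mapping and of the starting point.

The divergence persists when an anchor with small coefficients is added. In particular, [7, Theorem 3.1] is false as stated, even when the variational inequality is trivial.

The difference between (1.1) and the ordinary mean can be proportional to $\|x-y\|$. Hence results on Mann iterations with summable errors, such as [8], do not settle the question. Solodov and Svaiter [9] showed with a plane rotation that freely chosen relative errors can destroy convergence of the proximal point method. Theorem 3.1 also uses a rotation, but here the errors are dictated by the norm. Theorem 3.4 uses the periodicity theorem of Sine and of Lemmens and van Gaans [10]. It also uses mean width as a Lyapunov function, an idea from the study of steepest descent and self-contracted curves [11,12].

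Section 2 collects the tools. Section 3 states the algorithm and proves the four theorems. Section 4 exhibits an explicit cycle in dimension three.

## 2. Mathematical preliminaries

Let $X$ be a real uniformly convex and uniformly smooth Banach space, with modulus of convexity $\delta_X$. The normalized duality mapping $J:X\to X^*$ is a strictly monotone bijection, and $J(tx)=tJx$ for $t\in\mathbb R$. The mappings $J$ and $J^{-1}$ are the derivatives of $\frac12\|\cdot\|^2$ on $X$ and $X^*$, and are uniformly continuous on bounded sets [13]. On $\ell_p^d$,

$$Jx=\|x\|^{2-p}\psi(x),\qquad \psi(t)=|t|^{p-1}\operatorname{sign}t,$$

where $\psi$ acts on each coordinate $x(i)$. On the $\ell_2$-sum $\ell_2^d(Z)$ of $d$ copies of $Z$, the mapping $J$ acts blockwise. Euclidean inner products are written $(\cdot|\cdot)$.

**Definition 2.1.** A mapping $T$ is *nonexpansive* if it is 1-Lipschitz, and a *contraction* if its Lipschitz constant is less than $1$. Its fixed point set is $F(T)$. A subspace is *1-complemented* if it is the range of a linear projection of norm one. A *Euclidean plane* is a subspace isometric to $\ell_2^2$.

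By the Hahn–Banach theorem, every nonzero complex Banach space contains a 1-complemented Euclidean plane. So does $Z\oplus_2\mathbb R$ for every real Banach space $Z\ne\{0\}$.

**Lemma 2.1.** (1) $\|M_\beta(x,y)\|\le\max\{\|x\|,\|y\|\}$ for $\beta\in[0,1]$.

(2) If $P$ is a norm-one projection onto $Y$, then $Jh=P^*J_Yh$ for $h\in Y$. Hence the mean (1.1) of two points of $Y$ is the same in $Y$ as in $X$.

*Proof.* Part (1) is the triangle inequality in $X^*$. For (2), the functional $P^*J_Yh$ has norm at most $\|h\|$ and takes the value $\|h\|^2$ at $h$. ∎

**Lemma 2.2.** [3] Let $T:X\to X$ be nonexpansive and $U=(I+T)/2$. If $\{U^nx\}$ is bounded, then $U^{n+1}x-U^nx\to0$.

**Lemma 2.3.** [14] Let $T$ be a nonexpansive self-mapping of a Hilbert space with $F(T)\ne\emptyset$. As $t\downarrow0$, the solution of $z_t=tz+(1-t)Tz_t$ converges to the metric projection of $z$ onto $F(T)$.

**Lemma 2.4.** [15] A Lipschitz mapping from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant.

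**Lemma 2.5.** (Sine; see [10].) Let $1<p<\infty$, $p\ne2$, and let $T:\ell_p^d\to\ell_p^d$ be nonexpansive. Every bounded orbit of $T$ converges to a periodic orbit whose period divides $2\cdot d!$.

## 3. Main results

We take the zero operator and the feasible set $C=X$ in [7, Algorithm 3.1]. The extragradient step is then the identity, and the scheme below remains.

**Assumption 3.1:**

(a) $X$ is a real uniformly convex and uniformly smooth Banach space.

(b) $T:X\to X$ is nonexpansive and $F(T)\neq\emptyset$.

**Algorithm 3.1:**

(Step 0) Choose $x_0\in X$, $\{\alpha_n\}\subset[0,1)$ and $\{\beta_n\}\subset(0,1)$.

(Step 1) For $n=0,1,\dots$, compute

$$t_n=M_{\alpha_n}(x_0,x_n),\qquad x_{n+1}=M_{\beta_n}(x_n,Tt_n).$$

For $\alpha_n\equiv0$ this is the Mann iteration with the mean (1.1). A contraction maps every sufficiently large ball about $0$ into itself. By Lemma 2.1, its iterates therefore stay in a ball that does not depend on $\{\alpha_n\}$ or $\{\beta_n\}$.

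Our first theorem rests on a geometric lemma.

**Lemma 3.1.** Suppose that $X$ satisfies Assumption 3.1(a), contains a 1-complemented Euclidean plane, and is not a Hilbert space. Then there are a norm-one projection $P$ onto a Euclidean plane $Y$, and $x\in X$, $v\in Y\setminus\{0\}$, $b\in(0,1)$, such that

$$P\big(M_b(x,x+v)-x\big)\notin\mathbb Rv.\tag{3.1}$$

*Proof.* Suppose that (3.1) never occurs. Let $P$ be any norm-one projection onto a Euclidean plane $Y$. By Lemma 2.1, $\langle Jh,z\rangle=(h|Pz)$ for $h\in Y$, so $J$ is linear on $Y$.

As $n\to\infty$, $M_{1-1/n}(x,x+nv)\to J^{-1}(Jx+Jv)$. Hence

$$PJ^{-1}(Jx+Jv)-Px\in\mathbb Rv\qquad(x\in X,\ v\in Y).$$

Fix $x$ and put $\Psi(h)=PJ^{-1}(Jx+Jh)$ for $h\in Y$. Applying the last relation at the point $J^{-1}(Jx+Jh)$ gives $\Psi(h+v)-\Psi(h)\in\mathbb Rv$. Thus $\Psi(h)=Px+\kappa(h)h$ for $h\neq0$, and comparison of linearly independent vectors shows that $\kappa$ is constant. Since $\Psi(nh)/n\to h$, we have $\kappa=1$. Consequently

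$$\frac{d}{dt}\,\tfrac12\|Jx+tJh\|^2=(h|\Psi(th))=\langle Jh,x\rangle+t\|h\|^2,$$

and so $\|Jx+Jh\|^2=\|x\|^2+2\langle Jh,x\rangle+\|h\|^2$. Replacing $x$ by $tx$ and differentiating at $t=0$, we obtain

$$\langle Jx,h\rangle=\langle Jh,x\rangle\qquad(x\in X,\ h\in Y).\tag{3.2}$$

Fix a unit vector $h\in Y$ and let $Z=\ker Jh$. For $z\in Z$, (3.2) gives $\frac d{dt}\frac12\|z+th\|^2=t$. Hence $X=Z\oplus_2\mathbb Rh$. Every vector of $X$ then lies in a 1-complemented Euclidean plane $\mathbb Rz\oplus_2\mathbb Rh$. Applying (3.2) to all these planes shows that the form $\langle Jx,y\rangle$ is symmetric on $X\times X$. It is therefore an inner product inducing the norm, a contradiction. ∎

**Theorem 3.1.** Let $X$ satisfy Assumption 3.1(a) and contain a 1-complemented Euclidean plane. The following are equivalent.

(1) $X$ is a Hilbert space.

(2) Algorithm 3.1 converges strongly to the fixed point of $T$ for every contraction $T$, every $x_0$, every sequence $\alpha_n\to0$, and every $\{\beta_n\}$ in a compact subset of $(0,1)$.

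If $X$ is not Hilbert, there are an affine contraction $T$, a point $x_0$ and $a,b\in(0,1)$ with the following property. For every $\{\alpha_n\}\subset[0,a]$, there is $\{\beta_n\}\subset\{a,b\}$ such that no subsequence of $\{x_n\}$ converges weakly to the fixed point.

*Proof.* In a Hilbert space, a $\lambda$-contraction with fixed point $u$ gives

$$\|x_{n+1}-u\|\le\big(1-(1-\beta_n)(1-\lambda)\big)\|x_n-u\|+\alpha_n\|x_0-u\|.$$

Thus (1) implies (2). It remains to prove the last assertion. Take $P,Y,x,v,b$ from Lemma 3.1 and put $y=x+v$.

**Step 1.** *Construction of $T$.* The points $0$, $v$ and $\zeta=P(M_b(x,y)-x)$ of $Y$ are not collinear. Choose $\omega$ on the perpendicular bisector of $[0,v]$, far out on the side opposite to $\zeta$. Then $\|\zeta-\omega\|>\|\omega\|=:R$. We may also arrange that the rotation $O$ of $Y$ taking $-\omega$ to $v-\omega$ has infinite order. Put

$$u=x+\omega,\qquad Az=u+OP(z-u),\qquad \rho(z)=\|P(z-u)\|.$$

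Then $Ax=y$, $\rho(x)=R$ and $\rho(M_b(x,y))>R$. Choose $\eta\in(0,R)$ such that

$$\rho(M_b(x',y'))>R\quad\text{whenever }\|x'-x\|\le\eta,\ \|y'-y\|\le2\eta.\tag{3.3}$$

The mapping $A$ is an irrational rotation of the circle $\Gamma=\{z\in u+Y:\rho(z)=R\}$. So there is $N$ such that every $g\in\Gamma$ satisfies $\|A^jg-x\|\le\eta/2$ for some $0\le j<N$. Put $\delta=\eta/(4N)$ and

$$Tz=u+(1-\delta/R)\,OP(z-u).$$

This is a contraction with fixed point $u$, and $\|Tg-Ag\|=\delta$ on $\Gamma$.

**Step 2.** *Choice of the weights.* Let $x_0=x$. By uniform continuity on the ball containing the iterates, there is $a\in(0,b)$ such that $\alpha_n\le a$ implies $\|t_n-x_n\|\le\delta/2$, and $\beta_n=a$ implies $\|x_{n+1}-Tt_n\|\le\delta/2$. Define the weights recursively:

- If $\|x_n-x\|\le\eta$, take $\beta_n=b$. Then $\|Tt_n-y\|\le2\eta$, so $\rho(x_{n+1})>R$ by (3.3).
- Otherwise take $\beta_n=a$. Then $\|x_{n+1}-Tx_n\|\le\delta$.

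**Step 3.** *The iterates cannot move far inside $\Gamma$.* Suppose that $\rho(x_n)\ge R>\rho(x_{n+1})$. Then $\beta_n=a$ and $|\rho(Tx_n)-R|\le\delta$. Since $Tx_n\in u+Y$, the point $x_{n+1}$ lies within $2\delta$ of some $g\in\Gamma$. As long as the subsequent weights equal $a$, induction gives

$$\|x_{n+1+j}-A^jg\|\le2(j+1)\delta\le\eta/2\qquad(j<N).$$

Hence the weight $b$ is used at some index $n+1+j$ with $j<N$. Up to that index $\rho\ge R-\eta/2$, and at the next index $\rho>R$.

Since $\rho(x_0)=R$, it follows that $\|P(x_n-u)\|>R/2$ for all $n$. As $P$ has finite rank, no subsequence converges weakly to $u$. ∎

For $p\ne2$, the real spaces $\ell_p^d$ have no 1-complemented Euclidean plane. In the next theorem, a travelling triangular wave takes the place of the rotation.

**Theorem 3.2.** Let $1<p<\infty$, $p\ne2$. There are a dimension $d$, a contraction $T$ on $\ell_p^d$, a number $a\in(0,1/2)$, a periodic sequence $\{\beta_n\}\subset\{a,1/2\}$, and a ball, such that Algorithm 3.1 diverges for every $x_0$ in that ball and every $\{\alpha_n\}\subset[0,a]$.

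*Proof.* Let $d=2H+1$, and index the coordinates by $-H,\dots,H$ modulo $d$. Put $(Sz)(i)=z(i+1)$, $w(i)=|i|$, and

$$\Omega=\{z:\ 0\le z(i)\le H,\ |z(i+1)-z(i)|\le1\text{ for all }i\}.$$

This polytope contains $w$ and is invariant under $S$. Let $Q$ be the Euclidean projection onto $\Omega$.

**Step 1.** *$Q$ is nonexpansive in $\ell_p^d$.* The Euclidean projection onto each of the $2d$ slabs defining $\Omega$ is continuous and piecewise affine. Its linear parts are $I$ and $(I+\Sigma)/2$, where $\Sigma$ changes the sign of one coordinate or exchanges two coordinates. So it is nonexpansive in $\ell_p^d$.

The arithmetic mean $\bar Q$ of these projections is also nonexpansive in $\ell_p^d$, and $F(\bar Q)=\Omega$. The solution of $z_t=tz+(1-t)\bar Qz_t$ depends nonexpansively on $z$ in $\ell_p^d$. It tends to $Qz$ by Lemma 2.3, which proves the claim.

**Step 2.** *One mean restores the peaks of the wave.* Let $\zeta=\pm2(e_H+e_{-H}-e_0)$, where $e_i$ are the coordinate vectors and the sign is that of $2-p$. Put

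$$u=\zeta-w,\qquad Az=u+S^2Q(z-u),\qquad x=u+S^{-1}w,\qquad y=Ax=u+Sw.$$

Then $y(i)=x(-i)$ for all $i$, and $x(i)=-y(i)\in\{-1,1\}$ for $0<|i|<H$. The remaining coordinates are

$$x(0)=\zeta(0)+1,\qquad x(H)=\zeta(H)-1,\qquad x(-H)=\zeta(H).$$

Since $\|x\|=\|y\|$,

$$\bar z:=M_{1/2}(x,y)=\|x\|^{2-p}g,\qquad g=J^{-1}\Big(\frac{\psi(x)+\psi(y)}2\Big).$$

The vector $g$ is supported on $\{0,\pm H\}$, and its three values do not depend on $H$. Also $\|x\|\to\infty$ as $H\to\infty$.

If $p<2$, then $g(0)<0<g(\pm H)$ and $\|x\|^{2-p}\to\infty$. If $p>2$, then $\|\bar z\|\to0$. In both cases we can fix $H$ so that $f=\bar z-\zeta$ satisfies $f(0)<0<f(\pm H)$. Its other coordinates vanish.

A maximizer of $(f|\cdot)$ on $\Omega$ must have $z(0)=0$ and $z(\pm H)=H$, which forces $z=w$. Because $\Omega$ is a polytope, $w$ also maximizes $(f'|\cdot)$ for all $f'$ near $f$. Thus $Q(w+f')=w$ for such $f'$. Since $\bar z-u=w+f$ and $S^{2H}=S^{-1}$, we conclude that $A^Hz=x$ for all $z$ near $\bar z$.

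**Step 3.** *Perturbation.* We have $\bar z\neq x$ because $y\ne x$. Hence there is $\eta>0$ such that

$$\|M_{1/2}(z,Az)-x\|>2\eta,\qquad A^HM_{1/2}(z,Az)=x\qquad\text{whenever }\|z-x\|\le\eta.$$

Take $T=(1-a)A$. Let $\beta_n=1/2$ when $H+1$ divides $n$, and $\beta_n=a$ otherwise. At $a=0$, the displayed relations describe the first step and one full period of the algorithm.

By uniform continuity, for small $a>0$ a period that starts in the ball $\|z-x\|\le\eta$ leaves it at the first step and ends inside it. This holds uniformly over anchors in the ball and coefficients $\alpha_n\in[0,a]$. We may also keep the first step at distance at least $3\eta/2$ from $x$. Therefore $\{x_n\}$ diverges. ∎

Variable weights are not essential for divergence, even in spaces arbitrarily close to Euclidean ones.

**Theorem 3.3.** Let $1<p<\infty$, $p\ne2$. There are a dimension $d$, a contraction $T$ on $\ell_2^d(\ell_p^2)$, a point $x_0$ and $a>0$ such that Algorithm 3.1, with $\beta_n\equiv1/2$ and any $\{\alpha_n\}\subset[0,a]$, generates a nonconstant periodic sequence.

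*Proof.* Let $N$ be a large prime. All sequences below are $N$-periodic, and their norms and inner products are taken over one period. Call two real sequences $(\xi,\eta)$ a *pair* if

$$2\psi(\xi_{n+1})=\psi(\xi_n)+\psi(\eta_n),\quad\text{equivalently}\quad\psi(\xi_n)=\sum_{i\ge1}2^{-i}\psi(\eta_{n-i}).\tag{3.4}$$

Scalar multiples of pairs are pairs. For $1\le k\le N/2$, put $(\Delta_k\xi)_n=\xi_{n+k}-\xi_n$ and

$$G_k(\xi,\eta)=\|\Delta_k\xi\|_2^2-\|\Delta_k\eta\|_2^2.$$

We shall find two pairs whose values of $G_k$ have a positive sum for every $k$. The positive constants $c,C$ below depend only on $p$.

**Step 1.** *A pair for small $k$.* Let $\theta=2\pi/N$ and $\eta_n=\theta^{-1}\sin n\theta$, and define $\xi$ by (3.4). Put $\lambda_n=\sum_{i\ge1}2^{-i}\eta_{n-i}$ and $\kappa=\xi-\lambda$.

We have $|\eta_{n-i}-\eta_n|\le i$ and $|\psi(1+t)-1-(p-1)t|\le C(t^2+|t|^{p+1})$. For large $|\eta_n|$, these give

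$$\psi(\xi_n/\eta_n)=1+(p-1)(\lambda_n/\eta_n-1)+O(\eta_n^{-2}).$$

For bounded $\eta_n$, both $\xi_n$ and $\lambda_n$ are bounded. Hence

$$|\kappa_n|\le C/(1+|\eta_n|),\qquad |(\kappa|\lambda)|\le CN.\tag{3.5}$$

The sequence $\lambda$ is a sinusoid of frequency $\theta$, with $(5-4\cos\theta)^{-1/2}$ times the amplitude of $\eta$. Therefore

$$\|\Delta_k\eta\|_2^2-\|\Delta_k\lambda\|_2^2\le2\theta^2k^2N,\qquad(\Delta_k\kappa|\Delta_k\lambda)=(2-2\cos k\theta)(\kappa|\lambda).$$

It follows that $G_k(\xi,\eta)\ge\|\Delta_k\kappa\|_2^2-Ck^2/N$.

As $N\to\infty$, $(\lambda_2,\lambda_3,\eta_2)\to(0,1,2)$. Since $2\psi(1)\ne\psi(0)+\psi(2)$, (3.4) gives $|\kappa_{n_0}|\ge c_0$ for some $n_0\in\{2,3\}$, with $c_0>0$ independent of large $N$. By (3.5), at most $N_0$ residues satisfy $|\kappa_n|\ge c_0/2$, where $N_0$ is independent of $N$. The residues $n_0+ik$, $0\le i\le N_0$, are distinct because $N$ is prime. So $\|\Delta_k\kappa\|_2\ge c_0/(2N_0)$, and

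$$G_k(\xi,\eta)\ge c-Ck^2/N.\tag{3.6}$$

**Step 2.** *A pair for large $k$.* Let $H=\lfloor N/4\rfloor$ and $h_n=\max\{H-|n|,0\}$ for $|n|<N/2$. Let $\chi$ be the periodic indicator of the even integers in $\mathcal I=\{H+3,\dots,N-H-3\}$. For a sequence $f$, write

$$E(f)_n=\psi^{-1}\big(2\psi(f_{n+1})-\psi(f_n)\big)-f_{n+2}.$$

For real $u$ with $|u|\ge1$, the sequences $\xi'=uh+\chi$ and $\eta'_n=\xi'_{n+2}+E(\xi')_n$ form a pair. The supports of $h$ and $\chi$ are separated, so $E(\xi')=uE(h)+E(\chi)$.

On the slopes of $h$, Taylor's formula gives $|E(h)_n|\le C/(1+h_n)$. At the three corners $E(h)$ is bounded, and elsewhere it vanishes. Thus $\|E(h)\|_1\le C\log N$ and $\|E(h)\|_2\le C$.

The sequence $E(\chi)$ is bounded. Apart from boundedly many indices, it vanishes off $\mathcal I$ and alternates on $\mathcal I$ between $\psi^{-1}(2)$ and $-2$. The mean $b$ of these two values is nonzero because $p\ne2$.

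Put $g_n=h_{n+2+k}+h_{n+2-k}-2h_{n+2}$, so that $|g_n|\le2k$. Expanding $\|\Delta_k\eta'\|_2^2$ and using the preceding bounds, we get

$$G_k(\xi',\eta')\ge2u\,(g|E(\xi'))-C(N+u^2)\ge2u\,(g|E(\chi))-C(N+u^2k\log N).$$

The sequence $g$ is piecewise linear with boundedly many pieces. Its total variation, and hence its alternating sum over $\mathcal I$, is therefore $O(k)$. So $(g|E(\chi))=b\sum_{\mathcal I}g_n+O(k)$. On $\mathcal I$ we have $g_n\ge h_{n+2-k}$, whence

$$\sum_{\mathcal I}g_n\ge\sum_{1\le i\le\min\{k-5,H\}}i\ge ck^2-Ck.$$

Choosing $u$ with the sign of $b$, we obtain

$$G_k(\xi',\eta')\ge c|u|k^2-C(N+u^2k\log N).\tag{3.7}$$

Multiply the first pair by $\sqrt{\Lambda N}$. Choose first $\Lambda$ and then $|u|$ large, independently of $N$. For all sufficiently large $N$, (3.6) and (3.7) give

$$G_k(\xi,\eta)+G_k(\xi',\eta')\ge N+k^2-Cu^2k\log N>0\qquad(1\le k\le N/2),\tag{3.8}$$

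since $N+k^2\ge2k\sqrt N$. Fix such an $N$.

**Step 3.** *Construction of $T$.* In $\ell_p^2$, let $y_n=(\eta_n,D)$ and $z_n=J^{-1}\sum_{i\ge1}2^{-i}Jy_{n-i}$. Then $z_{n+1}=M_{1/2}(z_n,y_n)$. As $D\to\infty$, both $\|y_n\|/D$ and $\|z_n\|/D$ tend to $1$. The formula for $J$ and (3.4) then show that the first coordinate of $z_n$ tends to $\xi_n$. Define $y'_n,z'_n$ in the same way from the second pair.

In $X=\ell_2^{2N}(\ell_p^2)$, put

$$\mathbf z_n=(z_{n+i},z'_{n+i})_{i=1}^N,\qquad\mathbf y_n=(y_{n+i},y'_{n+i})_{i=1}^N.$$

Let $\pi:X\to\ell_2^{2N}$ record the first coordinate of each block. This mapping is nonexpansive. For large $D$, (3.8) gives

$$\|\mathbf y_n-\mathbf y_m\|<\|\pi\mathbf z_n-\pi\mathbf z_m\|_2\qquad(n\not\equiv m\bmod N).$$

The points $\mathbf y_n$ lie in the Euclidean affine subspace where all second coordinates equal $D$. By Lemma 2.4, some contraction from $\ell_2^{2N}$ into this subspace equals $\mathbf y_n$ on a small ball about $\pi\mathbf z_n$, for every $n$. Let $T$ be its composition with $\pi$, and let $x_0=\mathbf z_0$. If $a$ is small, induction gives $Tt_n=\mathbf y_n$ and $x_n=\mathbf z_n$ for all $n$. These $N$ points are distinct. ∎

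**Remark 3.1.** By Lemma 2.1(2), composing with a norm-one projection transfers the divergent sequences of Theorem 3.2 to $\ell_p$ and $L_p[0,1]$, and those of Theorem 3.3 to $\ell_2(\ell_p)$. For $1<p<2$ these spaces are 2-uniformly convex, and $\alpha_n=a/(n+1)$ meets the conditions of [7, Theorem 3.1].

We now turn to convergence. For the rest of this section, $X=\ell_p^d$ with $1<p<\infty$, $p\ne2$. The first lemma provides a Lyapunov function that tolerates errors proportional to the step.

**Lemma 3.2.** There is $K=K(p,d)\ge1$ with the following property. If $T$ satisfies Assumption 3.1(b) and $U=(I+T)/2$, then there is a 1-Lipschitz function $W:X\to[0,\infty)$, vanishing on $F(T)$, such that

$$\|x-Ux\|\le K\big(W(x)-W(Ux)\big)\qquad(x\in X).$$

*Proof.* **Step 1.** *There is $\gamma=\gamma(p,d)\in(0,1]$ such that*

$$\|U^kx-x\|\ge\gamma\|U^jx-x\|\qquad(0\le j\le k).\tag{3.9}$$

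Otherwise, after translating and rescaling, we find such mappings $U_\nu$ and integers $j_\nu\le k_\nu$ with

$$\|U_\nu^{j_\nu}0\|=\max_{j\le k_\nu}\|U_\nu^j0\|=1,\qquad\varepsilon_\nu:=\|U_\nu^{k_\nu}0\|\to0.$$

Given any $0\le i_\nu\le k_\nu$, pass to a subsequence along which $U_\nu^{i_\nu}\to A$ and $U_\nu^{k_\nu-i_\nu}\to A'$ locally uniformly. The limits are nonexpansive and commute, and $A'A0=0$. Since $\|U_\nu^j0\|\le1+n\varepsilon_\nu$ for $j\le nk_\nu$, the orbit $\{A^n0\}$ is bounded. Applying $(A')^n$ gives

$$\|A^l0\|\le\|A^{n+l}0-A^n0\|\qquad(n,l\ge1).$$

First take $i_\nu=1$ and $l=1$. Lemma 2.2 yields $A0=0$, so we may assume $U_\nu0\to0$. Next take $l=2\cdot d!$ and $i_\nu=\lfloor j_\nu/l\rfloor$. Lemma 2.5 yields $A^l0=0$. But $\|U_\nu^{li_\nu}0-U_\nu^{j_\nu}0\|\le l\|U_\nu0\|\to0$, so $\|A^l0\|=1$. This contradiction proves (3.9).

**Step 2.** *There is $c=c(p,d)\in(0,1)$ such that, for each $x$, some unit functional $g$ satisfies*

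$$\langle g,U^kx-x\rangle\ge c\|U^kx-x\|\qquad(k\ge1).\tag{3.10}$$

We may assume $x=0\ne Ux$. Put $z_j=U^j0$, fix $k\ge1$, and let $r=\max_{j\le k}\|z_j\|$. We first find $z$ with

$$\|z\|\le2r,\qquad\|z_j-z\|\le\|z\|\quad(j\le k).\tag{3.11}$$

The fixed point of $\lambda U$ depends continuously on $\lambda\in[0,1)$ and equals $0$ at $\lambda=0$. If its norm stays below $2r$, a cluster point as $\lambda\to1$ is fixed by $U$ and satisfies (3.11). Otherwise there is $z$ with $\|z\|=2r$ and $Uz=z/\lambda$ for some $\lambda\in(0,1)$. For $1\le j\le k$, the convex function $\varphi(t)=\|z_j-tz\|$ has $\varphi(0)\le r\le\varphi(1)$. Hence

$$\|z_j-z\|\le\varphi(1/\lambda)\le\|z_{j-1}-z\|,$$

and (3.11) follows.

By (3.9) and (3.11), $\gamma/2\le\|z_k\|/\|z\|\le2$. With $\delta=\delta_X(\gamma/2)$, uniform convexity gives $\|z-z_k/2\|\le(1-\delta)\|z\|$. Thus $f_k=Jz/\|z\|$ satisfies

$$\langle f_k,z_j\rangle\ge0\quad(j\le k),\qquad\langle f_k,z_k\rangle\ge\delta\|z_k\|.$$

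By Carathéodory's theorem, every point in the convex hull of the vectors $z_k/\|z_k\|$ is a convex combination $w=\sum_{i=0}^d\mu_iz_{k_i}/\|z_{k_i}\|$ with $k_0>\dots>k_d$. Applying $f_{k_i}$ gives $\delta\mu_i\le\|w\|+\sum_{j<i}\mu_j$. By induction, $1\le(1+1/\delta)^{d+1}\|w\|$. The separation theorem now gives (3.10) with $c=(1+1/\delta)^{-d-1}$.

**Step 3.** Let $\sigma$ be normalized Lebesgue measure on the unit ball of $X^*$, and define

$$W(x)=\int\sup_{k\ge0}\langle f,U^kx\rangle\,d\sigma(f).$$

Orbits are bounded, each $U^k$ is nonexpansive, and $\sigma$ is symmetric. So $W$ is finite, 1-Lipschitz, nonnegative, and zero on $F(T)$.

The integrand does not increase when $x$ is replaced by $Ux$. If $\|f+g/2\|\le c/4$, then (3.9) and (3.10) give

$$\langle f,x-U^kx\rangle\ge(c\gamma/4)\|x-Ux\|\qquad(k\ge1).$$

These $f$ form a set of measure $(c/4)^d$. Hence $K=\gamma^{-1}(4/c)^{d+1}$ works. ∎

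A single mean (1.1) need not have small relative error, however short the step. The next lemma shows that large errors are rare while the direction of motion stays nearly constant.

**Lemma 3.3.** Fix $a\in(0,1/2]$, and let all weights lie in $[a,1-a]$.

(1) There is $B\ge1$ such that $\|M_\beta(x,y)-x\|\le B\|y-x\|$ for all $x,y$.

(2) For each $\varepsilon\in(0,1)$ there is $N$ such that, for each $k\ge1$, some $\eta\in(0,1]$ has the following property. If $\|v\|=1$, $n\le k$, and

$$z_{j+1}=M_{\beta_j}(z_j,z_j+v_j),\qquad\|v_j-v\|\le\eta\qquad(0\le j<n),$$

then $\big\|z_n-z_0-\sum_{j<n}(1-\beta_j)v\big\|\le\varepsilon k+N$.

*Proof.* Let $\mu_\beta(t,t')=\psi^{-1}(\beta\psi(t)+(1-\beta)\psi(t'))$, applied coordinatewise to vectors. We use three facts.

(i) $\mu_\beta(t,t+h)-t-(1-\beta)h\to0$ as $|t|\to\infty$, uniformly for $|h|\le2$ and $\beta\in[0,1]$.

(ii) There is $c\in(0,1)$ with $c\le(\mu_\beta(t,t+h)-t)/h\le1$ for $h\ne0$ and $\beta\in[a,1-a]$.

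(iii) $M_\beta(x,y)-\mu_\beta(x,y)\to0$ as $\|x\|\to\infty$, uniformly for $\|y-x\|\le2$ and $\beta\in[a,1-a]$.

Fact (i) is Taylor's formula. For (ii), homogeneity reduces to $h=1$, where continuity and (i) apply. For (iii), put

$$\kappa=\beta\|x\|^{2-p}+(1-\beta)\|y\|^{2-p},\qquad\theta=\beta\|x\|^{2-p}/\kappa,\qquad w=\mu_\theta(x,y).$$

Then $M_\beta(x,y)=\kappa\|w\|^{p-2}w$. Since $\theta-\beta\to0$, fact (i) and continuity give $w-\mu_\beta(x,y)\to0$.

Let $f=Jx/\|x\|$. In each coordinate, either $|x(i)|\ge\|x\|^{1/2}$ and (i) applies, or $|f(i)|\le\|x\|^{(1-p)/2}$. Hence $\langle f,w-x\rangle=(1-\beta)\langle f,y-x\rangle+o(1)$. By uniform smoothness, $\kappa$ and $\|w\|^{2-p}$ both have the form

$$\|x\|^{2-p}\Big(1+\frac{(2-p)(1-\beta)\langle f,y-x\rangle+o(1)}{\|x\|}\Big).$$

So $M_\beta(x,y)-w\to0$, which proves (iii). Part (1) follows from (ii), (iii), continuity and homogeneity.

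For (2), put $\tau=\varepsilon/(3d)$ and require $\eta\le\tau/2$. Choose $R$ so that the error in (i) is at most $\tau$ for $|t|>R$, and the error in (iii) is at most $c\tau/4$ for $\|x\|>R$.

Call a coordinate $i$ *active* if $|v(i)|\ge\tau$. There is at least one. Call an index $j<n$ *bad* if $|z_j(i)|\le R$ for some active $i$. The vector $z_{j+1}-z_j-(1-\beta_j)v$ always has norm at most $2B+1$. If $j$ is not bad, each of its coordinates is at most $3\tau$ in modulus, so its norm is at most $\varepsilon$. It remains to bound the number of bad indices independently of $k$.

Let $N_1$ be the number of $j<n$ with $\|z_j\|\le R$, and put

$$\omega=\min\{\langle J(z+h)-Jz,h\rangle:\|z\|\le R,\ \|h\|=1\}>0.$$

If $N_1>0$, then $\|z_j\|\le R+2Bk$ for all $j$. By uniform continuity, we can choose $\eta$ in advance so that in this case $\|J(z_j+v_j)-J(z_j+v)\|\le1/k$. The increment

$$\langle Jz_{j+1}-Jz_j,v\rangle=(1-\beta_j)\langle J(z_j+v_j)-Jz_j,v\rangle$$

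is then always at least $-1/k$. It is at least $a\omega-1/k$ when $\|z_j\|\le R$. Summing between the first and last such index gives $(N_1-1)a\omega\le2R+1$.

The other indices form at most $N_1+1$ runs. Within a run, (ii) and (iii) show that each active coordinate moves monotonically, by at least $c\tau/4$ per step. So each run has at most $d(1+8R/(c\tau))$ bad indices. ∎

**Theorem 3.4.** Let $X=\ell_p^d$, $1<p<\infty$, $p\ne2$, and $a\in(0,1/2]$. There are $s_0\in(0,1)$ and $L>0$, depending only on $p,d,a$, with the following property. Let $T$ satisfy Assumption 3.1(b), let $0<s\le s_0$, and run Algorithm 3.1 with $T_s=(1-s)I+sT$ in place of $T$ and $\{\beta_n\}\subset[a,1-a]$.

(1) If $\alpha_n\equiv0$, then $\{x_n\}$ converges to a fixed point of $T$, and

$$\sum_n\|x_{n+1}-x_n\|\le L\operatorname{dist}(x_0,F(T)).$$

(2) If $\alpha_n\to0$ and $\{x_n\}$ is bounded, then $\operatorname{dist}(x_n,F(T))\to0$. In particular, if $\alpha_n\to0$ and $T$ is a contraction, then $\{x_n\}$ converges to its fixed point.

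*Proof.* Take $K$ and $B$ from Lemmas 3.2 and 3.3. Let $\varepsilon=a/(8K)$, and let $N$ correspond to $\varepsilon$. Choose an integer $m\ge4K(N+1)$, put $k=\lceil m/a\rceil\le2m/a$, and take the corresponding $\eta$. Set

$$s_0=\frac{\eta}{8Bk},\qquad L=\frac{8BK}a.$$

Since $2ms\le1$, Lemma 3.2 provides a function $W$ for $U=T_{ms}=(I+T_{2ms})/2$. Write $D(x)=\operatorname{dist}(x,F(T))$, so that $0\le W\le D$.

**Step 1.** *Estimate over one block.* Given $n$, let $n'$ be the first index with $\sum_{n\le j<n'}(1-\beta_j)\ge m$. Then $n'-n\le k$, and this sum is less than $m+1$. Suppose that

$$r:=\|Tx_n-x_n\|>0,\qquad\|t_j-x_j\|\le\eta sr/2\quad(n\le j<n').\tag{3.12}$$

Put $v=(Tx_n-x_n)/r$ and $v_j=(T_st_j-x_j)/(sr)$. Then

$$\|v_j-v\|\le2\|x_j-x_n\|/r+\eta/2.$$

By induction and the choice of $s_0$, we get $\|v_j-v\|\le\eta$ and $\|x_{j+1}-x_j\|\le2Bsr$ throughout the block. Lemma 3.3(2), applied to the points $x_j/(sr)$, gives

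$$\|x_{n'}-Ux_n\|\le(\varepsilon k+N+1)sr\le\frac{msr}{2K}.$$

Since $\|x_n-Ux_n\|=msr$ and $W$ is 1-Lipschitz, we conclude that

$$W(x_n)-W(x_{n'})\ge\frac{msr}{2K},\qquad\sum_{n\le j<n'}\|x_{j+1}-x_j\|\le L\big(W(x_n)-W(x_{n'})\big).\tag{3.13}$$

**Step 2.** *Proof of (1).* Here $t_j=x_j$. Divide the indices into consecutive blocks. If a block starts at a fixed point, the sequence is constant from then on. Every other block satisfies (3.12). Summing (3.13) proves the length bound, so $\{x_n\}$ converges. It also shows that the residuals at the starts of the blocks tend to zero. Hence the limit is a fixed point.

**Step 3.** *Proof of (2).* Fix $\delta>0$. By compactness, there is $r_0>0$ such that $\|Tx_n-x_n\|\ge r_0$ whenever $D(x_n)\ge\delta$. For all large $j$ we have $\|t_j-x_j\|\le\min\{\delta,\eta sr_0/2\}$.

Starting at a large index $n$ with $D(x_n)\ge\delta$, follow consecutive blocks until one ends at a point with $D<\delta$. This must happen, because each block lowers $W$ by at least $msr_0/(2K)$. In the meantime, (3.13) gives $D\le(1+L)D(x_n)$.

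A single step from a point with $D<\delta$ has length at most $3B\delta$. Therefore

$$\limsup_n D(x_n)\le(1+L)(1+3B)\delta.$$

Letting $\delta\to0$ proves the claim. If $T$ is a contraction, so is $T_s$, and boundedness is automatic. ∎

## 4. Numerical example

The dimensions in Theorems 3.2 and 3.3 can be large. For $p$ near $1$, a cycle with constant weights already occurs in dimension three and can be checked by hand.

**Example 4.1.** Let $X=\ell_p^3$ with $1<p\le11/10$, so that $q=p/(p-1)\ge11$. Put

$$c=7\cdot2^{2/q-1}<4,\qquad(Tx)(i)=c\min\Big\{1,\max\Big\{0,\frac{5-x(i)}4\Big\}\Big\}.$$

Then $T$ is a contraction with constant $c/4$. With $\sigma=1+(5/6)^q+2^{-q}<1.14$, take

$$x_0=J^{-1}(5,3,6)=6\sigma^{2/q-1}\big((5/6)^{q-1},\,2^{1-q},\,1\big).$$

The first two coordinates are less than $1$ and the third exceeds $5$. So near $x_0$ the mapping $T$ is constant, with value $(c,c,0)=J^{-1}(7,7,0)$. Moreover,

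$$\tfrac12(5,3,6)+\tfrac12(7,7,0)=(6,5,3).$$

By cyclic symmetry, Algorithm 3.1 with $\beta_n\equiv1/2$ has period three whenever $\sup_n\alpha_n$ is small enough.

**Table 1.** The cycle for $p=11/10$. The last column is rounded.

| $n \bmod 3$ | $Jx_n$ | $JTt_n$ | $x_n$ |
|---|---|---|---|
| 0 | $(5,3,6)$ | $(7,7,0)$ | $(0.874,\ 0.005,\ 5.409)$ |
| 1 | $(6,5,3)$ | $(0,7,7)$ | $(5.409,\ 0.874,\ 0.005)$ |
| 2 | $(3,6,5)$ | $(7,0,7)$ | $(0.005,\ 5.409,\ 0.874)$ |

**Remark 4.1.** The fixed point is $\frac{5c}{4+c}(1,1,1)$, and ordinary averaging with weight $1/2$ converges to it geometrically. By Theorem 3.4, Algorithm 3.1 with $\alpha_n\to0$ also converges to it once $T$ is replaced by $T_s$ with $s\le s_0$.

## 5. Conclusions

Averaging through the duality mapping can destroy convergence even for contractions. Among uniformly convex and uniformly smooth spaces with a 1-complemented Euclidean plane, convergence for all weights bounded away from $0$ and $1$ characterizes Hilbert spaces. In $\ell_p^d$, with weights in $[a,1-a]$, one fixed relaxation restores convergence of the unanchored iteration for all nonexpansive self-mappings with a fixed point.

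The threshold $s_0$ comes from a compactness argument and is not explicit. With an anchor and more than one fixed point, we prove only that bounded sequences approach $F(T)$. We have not decided whether relaxation suffices in infinite-dimensional $\ell_p$, or whether the constant weight $1/2$ fails in $\ell_p$ itself for every $p\ne2$.
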